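\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The ways to share a basket: a hierarchy of correlation inequalities that begins with Harris and BK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We write the covariance of two increasing events of finitely many independent coins as an alternating sum of expected Betti numbers. These are the Betti numbers of a random cubical complex, whose vertices are the ways to divide a random supply between the two events. The partial sums bound the covariance alternately from below and from above. The first two bounds give the Harris and van den Berg--Kesten (BK) inequalities, and the third is a converse to BK. Every bound is monotone in the set of pooled coordinates. At the first level this is the convolution theorem of Dubey, Sahi and Wang.

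The underlying theorem holds for any increasing target and finitely many independent suppliers and uses. It also yields a converse to the Harris inequality for many events, and higher analogues of the Sauer--Shelah lemma. Among linear inequalities the list is complete: a payoff that is linear in the reduced Betti numbers always favors one basket if and only if every two consecutive coefficients have a non-negative sum.

\bigskip
\textbf{Keywords:} Harris inequality, BK inequality, Sauer--Shelah lemma, Betti numbers, concentrating risk, dominant strategy.

\medskip
\textbf{MSC2020:} 60E15, 05E45, 05D05, 91A10.

\section*{Introduction}

\begin{quotation}
{\small ``It is trying to carry too many baskets that breaks most eggs in this country.'' --- A. Carnegie (The Road to Business Success, 1885)}

{\small ``Mathematics is the art of giving the same name to different things.'' --- H. Poincar\'e (Science and Method, 1908)}
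\end{quotation}

When should risk be concentrated? Dubey, Sahi and Wang \cite{DSW} showed that a principal whose payoff is a product of non-negative increasing functions should have each supplier ship all his goods together. Their tool is a convolution $f\star g$, which records the expected payoff as a function of the set of suppliers who pool. This function is increasing. Comparing its extreme values gives the Harris inequality \cite{Harris}, $\mu(A\cap B)\ge\mu(A)\mu(B)$, for increasing events $A,B$ and a product measure $\mu$.

The other classical inequality for increasing events points the opposite way. Suppose that a delivery used for $A$ cannot also be used for $B$. By the BK inequality \cite{BK}, the chance of achieving both from one supply is then at most $\mu(A)\mu(B)$. So the product lies between two quantities computed from a pooled supply.

We show that these two quantities are the first partial sums of an alternating series, and we identify all of its terms. Let each supplier's basket hold at least one egg with probability $p$, and two eggs with probability $p^2$. The ways of dividing the eggs so that both events occur span a cubical complex $X$, with Betti numbers $b_0,b_1,\dots$. Then
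\begin{align*}
\mu(A)\mu(B)&\le\mu(A\cap B) &&\text{(Harris)},\\
\mu(A)\mu(B)&\ge\Pr(X\ne\emptyset) &&\text{(BK)},\\
\mu(A)\mu(B)&\le\E\,b_0(X),\\
\mu(A)\mu(B)&\ge\E\,[b_0(X)-b_1(X)],
\end{align*}
and so on, until equality is reached. Each right-hand side is the extreme value of a convolution of its own, which is monotone in the set of suppliers who pool (Proposition \ref{two}). Thus Harris is strict because the events compete for eggs, and this form of BK is strict because the eggs can be divided in essentially different ways.

Three more examples follow. Proposition \ref{many} bounds the error in the Harris inequality for many events by counting the components of a graph. Proposition \ref{vote} places the Sauer--Shelah lemma at the foot of a similar hierarchy. Theorem \ref{main} treats any number of uses, any increasing target and any partition of the eggs into baskets. In that setting Theorem \ref{decay} bounds each error by any earlier one, so that equality at one level forces equality at all later levels.

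In Section \ref{game} the suppliers play a game, in which each chooses an arbitrary law for his delivery subject to fixed availability probabilities. Theorem \ref{dominant} determines all payoffs, linear in the reduced Betti numbers, for which one basket is always a dominant strategy. It follows that no linear inequality is missing from our list.

One principle accounts for these results. Pooling leaves unchanged the probability that any given cell belongs to $X$, but it lowers the expected rank of every boundary map. The step from cells to ranks is the greedy argument of Edmonds and Lov\'asz \cite{Edmonds,Lovasz}.

The gaps in the first two inequalities have been studied closely. Talagrand \cite{Talagrand} bounded the Harris gap from below. Cerf and Tesio \cite{CT} found the equality cases of the usual BK inequality, and Tesio \cite{Tesio} bounded its gap from below. Gladkov \cite{Gladkov} proved both inequalities for partial and adaptive pooling. To our knowledge the later inequalities, and the series that joins the first two, are new. Their closest relatives are in commutative algebra. For the baskets of Examples 1, 2 and 4, our inequalities and their equality cases translate into graded forms of Serre's results on partial Euler characteristics \cite{Serre}; see Section \ref{algebra}. One special case of Proposition \ref{two} is the family of reliability bounds of S\'aenz-de-Cabez\'on and Wynn \cite{SW}. Our proofs use none of these results.

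\medskip
\noindent\textbf{Notation.} Throughout, $H$ is a finite set of suppliers, $0<p_h<1$ and $q_h=1-p_h$. The measure $\mu$ is the law of the random subset of $H$ that contains each $h$ independently with probability $p_h$. For a finite cell complex $X$ we put
\[
d_j(X)=\dim\widetilde H_{j-1}(X;\mathbb{Q}),\qquad j\ge0 .
\]
If $X$ is empty, then $d_0=1$ and the other $d_j$ vanish. Otherwise $d_0=0$, $d_1=b_0-1$, and $d_j=b_{j-1}$ for $j\ge2$. Here $b_0$ is the number of connected components.

\section{Example 1: Two ventures and one kind of egg}

A principal runs two ventures. Each supplier owes her two interchangeable eggs, and a venture can use at most one egg from each supplier. The first venture succeeds if the set of suppliers serving it lies in $A$, and the second if its set lies in $B$. Here $A$ and $B$ are increasing families of subsets of $H$.

Supplier $h$ may send one egg to each venture. The two eggs then arrive independently, each with probability $p_h$, and cannot be redirected. He may instead stack them in one basket, where a broken egg spoils the one beneath it. The number $N_h$ of intact eggs then satisfies
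\[
\Pr(N_h\ge1)=p_h,\qquad\Pr(N_h=2)=p_h^2,
\]
and the principal distributes them after seeing all deliveries. Either way, $h$ can serve a given venture with probability $p_h$, and both with probability $p_h^2$. Suppliers are independent. Under the \emph{$S$-strategy}, exactly the suppliers in $S$ use one basket.

A \emph{plan} says which suppliers serve which ventures, so it is a vertex of the cube $[0,1]^{H\times\{1,2\}}$. It is \emph{feasible} if the deliveries allow it and both ventures succeed. Eggs may be left unused. Let $X$ be the union of the faces of the cube whose vertices are all feasible. Two feasible plans lie in the same component of $X$ when one can be turned into the other by adding or withdrawing one egg at a time, with neither venture ever failing.

\bigskip
\emph{How does the shape of $X$ depend on the strategy?}
\bigskip

Let $\mathcal{E}$ be the event that each venture could succeed if it were the only one. Under the $S$-strategy, define
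\[
\Pi_j(S)=\E\Big[1_{\mathcal{E}}\Big(1-\sum_{0\le i<j}(-1)^i d_i(X)\Big)\Big],\qquad j\ge0 .
\]
Then $\Pi_0=1_A\star1_B$ is the convolution of \cite{DSW}, while
\[
\Pi_1=\Pr(X\ne\emptyset),\qquad \Pi_2=\E\,b_0(X),\qquad \Pi_3=\E\,[b_0(X)-b_1(X)].
\]

\begin{proposition}\label{two}
Let $A,B$ be increasing and let $j\ge0$.
\begin{enumerate}
\item[(a)] $\Pi_j(S)$ is increasing in $S$ for even $j$, and decreasing for odd $j$.
\item[(b)] $\Pi_j(S)=\mu(A)\mu(B)$ whenever $|S|\le j$. In particular,
\[
\Pi_1(H),\ \Pi_3(H),\ \dots\ \le\ \mu(A)\mu(B)\ \le\ \Pi_0(H),\ \Pi_2(H),\ \dots
\]
\item[(c)] $\Pi_j(S)=\mu(A)\mu(B)$ if and only if $d_j(X)=0$ for every outcome in $\mathcal{E}$. In that case $d_i(X)=0$ on $\mathcal{E}$ for all $i\ge j$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Section \ref{pf:two}.
\end{proof}

If the set $\{h:N_h\ge1\}$ contains disjoint members of $A$ and $B$, then $X$ is non-empty. So the bound for $j=1$ implies the usual BK inequality. The version with a second egg also goes back to \cite{BK}. By (c), it is an equality exactly when every non-empty $X$ is connected.

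\section{Example 2: Any one of many ventures}

Now there are $n$ ventures, with increasing families $A_1,\dots,A_n$, and the principal needs just one of them to succeed. With independent supplies she succeeds with probability $1-\prod_k(1-\mu(A_k))$. By the Harris inequality, a common supply is worse.

\bigskip
\emph{How much worse can it be?}
\bigskip

For $Y\subseteq H$, form a graph on the vertex set $\{k:Y\in A_k\}$ by joining $k$ and $l$ when $Y$ contains disjoint members of $A_k$ and $A_l$. Let $\gamma(Y)$ be its number of components.

\begin{proposition}\label{many}
If $A_1,\dots,A_n$ are increasing and $Y$ has law $\mu$, then
\[
\Pr(\gamma(Y)\ge1)\ \le\ 1-\prod_{k=1}^n\big(1-\mu(A_k)\big)\ \le\ \E\,\gamma(Y).
\]
\end{proposition}

\begin{proof}
See Section \ref{pf:many}.
\end{proof}

The left inequality is that of Harris, and for $n=2$ the right one is BK. In general, the error in Harris is charged only to outcomes where the events that occur split into two groups, with every event of one group competing against every event of the other. In contrast to the Janson inequalities \cite{RW}, no dependency graph is involved.

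For instance, let $H$ be the edge set of a finite graph with distinct vertices $o,v_1,\dots,v_n$, and let $A_k$ be the event that open edges join $v_k$ to $o$. Let $Z$ count the $v_k$ that are joined to $o$. Let $R$ be the event that $Z\ge1$ and a single open edge separates all of them from $o$. By Menger's theorem, two of these vertices lack edge-disjoint paths to $o$ exactly when they have the same last bridge on the way to $o$. Our graph is therefore complete multipartite. So $\gamma=Z$ on $R$, and $\gamma\le1$ elsewhere, which gives
\[
0\le\Pr(Z=0)-\prod_k\big(1-\mu(A_k)\big)\le\E\big[(Z-1)1_R\big].
\]

\section{Example 3: Steering a vote}

The members of $H$ each vote $0$ or $1$. The principal wants the outcome to lie in a set $\F\subseteq\{0,1\}^H$, which need not be monotone. In one regime every member votes by a fair coin. In another, a fair coin decides whether he follows her instructions or votes unpredictably.

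Let $D$ be the set of unpredictable members. Her safe instructions form the set $\F^D\subseteq\{0,1\}^{H\setminus D}$ of assignments whose extensions all lie in $\F$. Let $X_D$ be the union of the faces of $[0,1]^{H\setminus D}$ with all vertices in $\F^D$.

\bigskip
\emph{What do the safe instructions reveal about the size of $\F$?}
\bigskip

\begin{proposition}\label{vote}
For $\F\subseteq\{0,1\}^H$ put
\[
\sigma_0=\#\{D:\F^D\ne\emptyset\},\qquad
\sigma_j=\sum_{D\subseteq H}\ \sum_{0\le i<j}(-1)^ib_i(X_D)\quad(j\ge1).
\]
Then $\sigma_j\le|\F|$ for even $j$, and $\sigma_j\ge|\F|$ for odd $j$.
\end{proposition}

\begin{proof}
See Section \ref{pf:vote}.
\end{proof}

The case $j=0$ is known as the reverse Sauer inequality \cite{BR}. Applied to the complement of $\F$, it says that $\F$ shatters at least $|\F|$ sets, which is Pajor's form of the Sauer--Shelah lemma. Its equality cases are the lopsided sets, which are characterized by the connectedness of all non-empty $X_D$ \cite{BCDK}. The case $j=1$ bounds the defect $|\F|-\sigma_0$ of any set by the total number of extra components.

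\section{Example 4: Many uses and an arbitrary target}\label{general}

Let $K$ be a finite set of uses. A \emph{plan} is a subset $x\subseteq H\times K$. We write $x_h\subseteq K$ for the uses served by $h$, and $x^k\subseteq H$ for the suppliers serving $k$. The principal's \emph{target} $W$ is any increasing family of plans.

A \emph{contract} $\bP$ specifies for each supplier a partition of $K$ into baskets. A basket $J$ of supplier $h$ delivers $N$ eggs, where
\[
\Pr(N\ge n)=p_h^{\,n},\qquad n\ge0,
\]
and it can then serve any set of at most $N$ uses in $J$. Baskets are independent. As before, $X$ is the union of the faces of $[0,1]^{H\times K}$ whose vertices all lie in $W$ and are allowed by the deliveries. Write $\bP\succeq\bP'$ if each basket of $\bP$ is a union of baskets of $\bP'$.

Under the finest contract, the pairs $(h,k)$ can be served independently, with probabilities $p_h$. Let $Q$ be the probability that the target is then out of reach. For any contract put $\beta_j(\bP)=\E\,d_j(X)$, and define the \emph{errors} $r_j(\bP)$ by
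\begin{equation}\label{errors}
\beta_0(\bP)-\beta_1(\bP)+\dots+(-1)^j\beta_j(\bP)=Q+(-1)^jr_j(\bP).
\end{equation}
Equivalently,
\begin{equation}\label{beta}
\beta_0=Q+r_0,\qquad\beta_{j+1}=r_j+r_{j+1}\quad(j\ge0).
\end{equation}

\begin{theorem}\label{main}
For every increasing target and every $j\ge0$, the error $r_j$ vanishes at the finest contract, and $\bP\succeq\bP'$ implies $r_j(\bP)\ge r_j(\bP')$. Hence the partial sums (\ref{errors}) bound $Q$ alternately from above and from below.
\end{theorem}

\begin{proof}
See Section \ref{pf:main}.
\end{proof}

The errors at different levels constrain one another. Given $\bP$, let $a_1,\dots,a_m$ be the list to which each basket $J$ of each supplier $h$ contributes $|J|-1$ copies of $p_h$. Let $e_i$ denote the $i$th elementary symmetric polynomial.

\begin{theorem}\label{decay}
For every increasing target and every contract $\bP$, we have $r_j(\bP)=0$ for $j\ge m$, and
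\[
r_{j+i}(\bP)\le\frac{e_i(a_1,\dots,a_m)}{(1-a_1)\cdots(1-a_m)}\;r_j(\bP)\qquad(i,j\ge0).
\]
Moreover, $r_j(\bP)=0$ if and only if $d_{j+1}(X)=0$ for every outcome. In that case $d_i(X)=0$ for every outcome and all $i>j$.
\end{theorem}

\begin{proof}
See Section \ref{pf:decay}.
\end{proof}

\section{A game among the suppliers}\label{game}

We keep $H$ and $K$, and give the suppliers more freedom. A \emph{menu} is a non-empty family of subsets of $K$ that is closed under taking subsets. Each supplier $h$ independently delivers a random menu $M_h$, and a plan $x$ is allowed if $x_h\in M_h$ for all $h$. A target then determines a complex $X$ as above.

Supplier $h$ has promised the \emph{availability probabilities}
\[
\varphi_h(U)=\Pr(U\in M_h),\qquad U\subseteq K.
\]
His strategies are all the laws for $M_h$ that keep this promise. One of them is the \emph{one-basket} menu
\[
M_h^*=\{U:\varphi_h(U)\ge\theta_h\},\qquad\theta_h\text{ uniform on }(0,1],
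\]
in which a single random number carries all of his risk. For $\varphi_h(U)=p_h^{|U|}$ this is the single basket of Example 4.

Given real numbers $c_0,c_1,\dots$, consider the payoff $u_c=\sum_jc_jd_j(X)$.

\begin{theorem}\label{dominant}
The following are equivalent.
\begin{enumerate}
\item[(i)] $c_j+c_{j+1}\ge0$ for all $j\ge0$.
\item[(ii)] For all finite $H$ and $K$, all increasing targets and all promises, the one-basket menu maximizes the expectation of $u_c$ among the strategies of any supplier, conditionally on any realization of the other menus.
\item[(iii)] In the setting of Example 1, with the target that at least one venture succeeds, the $H$-strategy gives an expectation of $u_c$ no smaller than the $\emptyset$-strategy, for all $H$, $(p_h)$, $A$ and $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{pf:dominant}.
\end{proof}

Suppose that each supplier has his own increasing target, and his own coefficients satisfying (i). Then one basket is a dominant strategy for all of them, in the ex post sense of \cite{DSW}.

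For example, a supplier who is paid for each component of $X$ receives $1-d_0+d_1$, and one basket is his best strategy. If he is paid only for the existence of a feasible plan, he receives $1-d_0$, and one basket is his worst strategy.

By (\ref{beta}), the gain from a contract $\bP$ over the finest contract is
\begin{equation}\label{gain}
\sum_jc_j\beta_j(\bP)-c_0Q=\sum_j(c_j+c_{j+1})\,r_j(\bP).
\end{equation}
So Theorem \ref{dominant} also shows that the hierarchy is complete and has no redundant member. An inequality $\sum_jc_j\beta_j\ge c_0Q$ holds universally exactly when it is a non-negative combination of the inequalities $r_j\ge0$.

\section{Proofs}

We begin with the result on which the others rest. Let $G$ be a finite set, $W$ an increasing family of subsets of $G$, and $L$ a decreasing family. In the applications $G=H\times K$, and $L$ consists of the allowed plans. Put
\[
X(W,L)=\big\{t\in[0,1]^G:\ \{e:t_e=1\}\in W,\ \ \{e:t_e>0\}\in L\big\}.
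\]
The face with least vertex $x$ and greatest vertex $y$ lies in $X(W,L)$ exactly when $x\in W$ and $y\in L$. So this is the complex used above. It respects unions and intersections in each of $W$ and $L$.

For a subcomplex $X$ of the cube, let $C_0(X)=\mathbb{Q}$. For $j\ge1$, let $C_j(X)$ be the rational vector space spanned by the $(j-1)$-dimensional faces of $X$. Let $\partial:C_{j+1}\to C_j$ be the boundary map, which for $j=0$ sends each vertex to $1$. We regard all these spaces as subspaces of those of the whole cube. Put
\[
n_j(X)=\dim C_j(X),\qquad\rho_j(X)=\dim\partial C_{j+1}(X),\qquad\rho_{-1}=0 .
\]
By the definition of reduced homology,
\begin{equation}\label{rank}
d_j=n_j-\rho_{j-1}-\rho_j .
\end{equation}

Fix $W$, a subset $J\subseteq G$, and a decreasing family $L'$ of subsets of $G\setminus J$. For a menu $M$ of subsets of $J$, write
\[
X[M]=X\big(W,\{y:y\cap J\in M,\ y\setminus J\in L'\}\big).
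\]

\begin{theorem}\label{key}
Let $M$ be a random menu on $J$, and let $M^*$ be the one-basket menu with the same availability probabilities $\varphi$. Then the numbers
\[
\delta_j=\E\,\rho_j(X[M])-\E\,\rho_j(X[M^*])
\]
are non-negative, and for all $j\ge0$,
\[
\E\,d_j(X[M^*])-\E\,d_j(X[M])=\delta_{j-1}+\delta_j .
\]
\end{theorem}

We need the following standard lemma \cite{Edmonds,Lovasz}.

\begin{lemma}\label{greedy}
Let $V_U$, for $U\subseteq J$, be subspaces of a finite-dimensional vector space. Then
$\E\dim\sum_{U\in M}V_U\ge\E\dim\sum_{U\in M^*}V_U$.
\end{lemma}

\begin{proof}
List the subsets of $J$ as $U_1,U_2,\dots$ in decreasing order of $\varphi$. Let $g_i$ be the increase in dimension when $V_{U_i}$ is added to the sum of all earlier subspaces. Adding $V_{U_i}$ to the sum of only some earlier subspaces increases the dimension by at least $g_i$. Hence
\[
\dim\sum_{U\in M}V_U\ge\sum_{i:\,U_i\in M}g_i,
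\]
with equality if $M$ is an initial segment of the list. The menu $M^*$ is always an initial segment. The right side has expectation $\sum_i\varphi(U_i)g_i$ for both menus.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
Consider the faces whose least vertex lies in $W$ and whose greatest vertex $y$ satisfies $y\setminus J\in L'$. Call $y\cap J$ the \emph{type} of such a face. Then $X[M]$ consists of the faces whose type lies in $M$. Each face is therefore present with the same probability under $M$ and under $M^*$, and $\E\,n_j$ is the same for both.

Let $V_U$ be the span of the boundaries of the $j$-dimensional faces of type $U$. Then $\rho_j(X[M])=\dim\sum_{U\in M}V_U$, so $\delta_j\ge0$ by Lemma \ref{greedy}. The last assertion follows from (\ref{rank}).
\end{proof}

Since $\delta_{-1}=0$, the changes telescope:
\begin{equation}\label{telescope}
\text{passing from $M$ to $M^*$ adds $(-1)^j\delta_j$ to }\ \E\sum_{i=0}^j(-1)^id_i .
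\end{equation}
We also record two cases in which the complex is simple.

\begin{lemma}\label{contract}
\begin{enumerate}
\item[(a)] Let $L$ consist of all subsets of a set $y$. Then $X(W,L)$ is contractible if $y\in W$, and empty otherwise.
\item[(b)] Let $L$ be given by menus $M_h$. Let $W=\{x:x^k\in A,\ z\subseteq x\}$, where $k\in K$, the family $A$ is increasing, and $z$ is a plan with $z^k=\emptyset$. Then $X(W,L)$ is empty or contractible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y\notin W$, then no allowed plan lies in $W$. If $y\in W$, raise all the coordinates in $y$ linearly to $1$.

(b) First lower linearly to $0$ all the coordinates outside $z\cup(H\times\{k\})$. Next let $Y=\{h:z_h\cup\{k\}\in M_h\}$. At any point of the complex, $t_{(h,k)}>0$ implies $h\in Y$. Raise the coordinates in $Y\times\{k\}$ linearly to $1$. Both motions stay in the complex, and they bring every point to the vertex $z\cup(Y\times\{k\})$.
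\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pf:main}

\begin{proof}
Under the finest contract, the allowed plans are the subsets of one random set. By Lemma \ref{contract}(a), $\beta_0=Q$ and $\beta_j=0$ for $j\ge1$. So all the errors vanish.

For monotonicity it is enough to merge two baskets $J_1,J_2$ of one supplier $h$. Condition on all other baskets. Before the merger, the menu on $J=J_1\cup J_2$ is
\[
M=\{U:|U\cap J_1|\le N_1,\ |U\cap J_2|\le N_2\},
\]
and $\varphi(U)=p_h^{|U|}$. After the merger it is $\{U:|U|\le N\}$, which has the law of $M^*$. By (\ref{errors}) and (\ref{telescope}), $r_j$ grows by the average of $\delta_j\ge0$ over the other baskets.
\end{proof}

\subsection{Proof of Theorem \ref{decay}}\label{pf:decay}

\begin{proof}
There is a chain of contracts $\bP_0,\dots,\bP_m=\bP$, starting from the finest, in which step $l$ merges a basket $J$ with a singleton $\{k\}$ for a supplier with $p_h=a_l$. We first bound the effect of one step. Write $p=a_l$ and $q=1-p$, fix $j\ge1$, and condition on all other baskets.

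Let $X_{n,\epsilon}$ be the complex before the merger, when $J$ delivers $n$ eggs and $\epsilon\in\{0,1\}$ indicates whether $k$ can be served. It occurs with probability $p^nq^2$ if $\epsilon=0$, and $p^{n+1}q$ if $\epsilon=1$. Let $X'_n$ be the complex after the merger, when $n$ eggs arrive. It occurs with probability $p^nq$. Then $X'_0=X_{0,0}$, and for $n\ge1$,
\[
X'_n=X_{n,0}\cup X_{n-1,1},\qquad X_{n,0}\cap X_{n-1,1}=X_{n-1,0}.
\]
For $n\ge1$ put
\[
\kappa_n=\rho_j(X_{n,0})+\rho_j(X_{n-1,1})-\rho_j(X'_n)-\rho_j(X_{n-1,0}).
\]
Comparing the coefficients of each complex gives $\delta_j=\sum_{n\ge1}p^nq\,\kappa_n$.

The first three terms of $\kappa_n$ add up to the dimension of
\[
\partial C_{j+1}(X_{n,0})\cap\partial C_{j+1}(X_{n-1,1}).
\]
Every element of this space is a cycle supported on $X_{n-1,0}$. Hence $\kappa_n\le d_j(X_{n-1,0})$, and
\[
\delta_j\le\frac pq\sum_{n\ge0}p^nq^2\,d_j(X_{n,0}).
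\]
The average of the last sum over the other baskets is at most $\beta_j(\bP_{l-1})$. By (\ref{beta}) we obtain
\begin{equation}\label{step}
(1-a_l)\,r_j(\bP_l)\le r_j(\bP_{l-1})+a_l\,r_{j-1}(\bP_{l-1})\qquad(j\ge1).
\end{equation}

All errors vanish at $\bP_0$. So (\ref{step}) shows, by induction on $l$, that $r_j(\bP_l)=0$ for $j\ge l$.

Now fix $j\ge0$ and put $w_i(l)=(1-a_1)\cdots(1-a_l)\,r_{j+i}(\bP_l)$. Then $w_i(0)=0$, and $w_0(l)\le r_j(\bP)$ by Theorem \ref{main}. For $i\ge1$, (\ref{step}) gives
\[
w_i(l)\le w_i(l-1)+a_l\,w_{i-1}(l-1).
\]
The elementary symmetric polynomials satisfy this recursion with equality. Hence $w_i(l)\le e_i(a_1,\dots,a_l)\,r_j(\bP)$, and the case $l=m$ is the stated bound.

Finally, every outcome has positive probability, so $\beta_i=0$ exactly when $d_i(X)$ always vanishes. If $\beta_{j+1}=r_j+r_{j+1}$ is zero, then $r_j=0$. If $r_j=0$, then all later errors vanish by the bound just proved, and so $\beta_i=0$ for all $i>j$.
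\end{proof}

\subsection{Proof of Proposition \ref{two}}\label{pf:two}

\begin{proof}
Take $K=\{1,2\}$, so that contracts are the $S$-strategies and $m=|S|$. Let $X_A$ and $X_B$ be the complexes of the targets $\{x^1\in A\}$ and $\{x^2\in B\}$. Each is empty or contractible, by Lemma \ref{contract}(b). Both are non-empty exactly on $\mathcal{E}$, and the complex of Example 1 is $X=X_A\cap X_B$.

We apply Theorems \ref{main} and \ref{decay} to the target that \emph{at least one} venture succeeds. Its complex is $X_A\cup X_B$, and $Q=(1-\mu(A))(1-\mu(B))$. By inclusion--exclusion,
\[
r_0=\beta_0-Q=\Pi_0(S)-\mu(A)\mu(B).
\]
On $\mathcal{E}$, the reduced Mayer--Vietoris sequence gives $d_{j+1}(X_A\cup X_B)=d_j(X)$ for all $j\ge0$. Off $\mathcal{E}$, the union is empty or contractible. Therefore
\begin{equation}\label{shift}
\E\big[1_{\mathcal{E}}\,d_j(X)\big]=\beta_{j+1}=r_j+r_{j+1}.
\end{equation}
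Summing with alternating signs gives $\Pi_j(S)=\mu(A)\mu(B)+(-1)^jr_j(S)$. Now (a) follows from Theorem \ref{main}, and (b) and (c) follow from Theorem \ref{decay}.
\end{proof}

\subsection{Proof of Proposition \ref{many}}\label{pf:many}

\begin{proof}
Take $K=\{1,\dots,n\}$, the coarsest contract, and the target that $x^k\in A_k$ for some $k$. Then $Q=\prod_k(1-\mu(A_k))$, and $Y=\{h:N_h\ge1\}$ has law $\mu$.

The complex $X$ is the union of the complexes $X_k$ of the separate ventures. By Lemma \ref{contract}(b), $X_k$ is connected if $Y\in A_k$, and it is empty otherwise. If $k$ and $l$ are adjacent in our graph, then $X_k$ meets $X_l$. So $X$ is non-empty exactly when $\gamma(Y)\ge1$, and $b_0(X)\le\gamma(Y)$. The inequalities $r_0\ge0$ and $r_1\ge0$ read
\[
\Pr(X\ne\emptyset)=1-\beta_0\le1-Q\le1-\beta_0+\beta_1=\E\,b_0(X),
\]
and the result follows.
\end{proof}

\subsection{Proof of Proposition \ref{vote}}\label{pf:vote}

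\begin{proof}
Take $K=\{0,1\}$. A plan with $|x_h|\le1$ for all $h$ is a partial assignment of votes. Call it \emph{safe} if all its extensions lie in $\F$. Let $W$ consist of the plans that contain a safe partial assignment. A partial assignment then lies in $W$ exactly when it is safe.

Let $M_h$ be $\{\emptyset,\{0\}\}$ or $\{\emptyset,\{1\}\}$, each with probability $1/2$. By Lemma \ref{contract}(a), the expectation of $1-\sum_{i\le j}(-1)^id_i(X)$ is $2^{-|H|}|\F|$ for every $j$.

The menu $M_h^*$ is $\{\emptyset\}$ or $\{\emptyset,\{0\},\{1\}\}$, each with probability $1/2$. Let $D$ be the set of members who have the first of these. Then
\[
t\longmapsto\Big(\tfrac12\big(1+t_{(h,1)}-t_{(h,0)}\big)\Big)_{h\notin D}
\]
is a homeomorphism from $X$ onto $X_D$. So under the menus $M_h^*$ the same expectation is $2^{-|H|}\sigma_j$. Replace the menus one at a time and apply (\ref{telescope}).
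\end{proof}

\subsection{Proof of Theorem \ref{dominant}}\label{pf:dominant}

We use the nerve theorem \cite[Theorem 10.6]{Bjorner}. Suppose a finite regular cell complex is covered by finitely many subcomplexes, all of whose non-empty intersections are contractible. Then it is homotopy equivalent to the \emph{nerve}, the simplicial complex of those sets of indices that have non-empty intersection.

For $Y\in A$, let $\Lambda(Y)$ be the simplicial complex $\{T\subseteq Y:Y\setminus T\in A\}$.

\begin{lemma}\label{or}
In Example 1, suppose that $\emptyset\notin A$ and that $B$ consists of all non-empty sets. Under the $H$-strategy,
\[
\E\big[1_{\mathcal{E}}\,d_j(X)\big]=\prod_{h\in H}q_h\cdot\sum_{Y\in A}d_j(\Lambda(Y))\prod_{h\in Y}p_h .
\]
\end{lemma}

\begin{proof}
Put $Y=\{h:N_h\ge1\}$ and $Y'=\{h:N_h=1\}$. Then $\mathcal{E}$ is the event $Y\in A$, which we assume. Cover $X$ by the complexes of the targets $\{x^1\in A,\ h\in x^2\}$, for $h\in H$. By Lemma \ref{contract}(b), the intersection over a non-empty set $T$ of indices is empty or contractible. It is non-empty exactly when $T\subseteq Y$ and $Y\setminus(T\cap Y')\in A$.

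If some $N_h=2$, the nerve is a cone with apex $h$, and all the $d_j$ vanish. Otherwise the nerve is $\Lambda(Y)$. For a given $Y$, the latter outcome has probability $\prod_{h\in Y}p_hq_h\prod_{h\notin Y}q_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dominant}]
By Theorem \ref{key}, passing to the one-basket menu changes the conditional expectation of $u_c$ by $\sum_j(c_j+c_{j+1})\delta_j$. So (i) implies (ii). Switching the suppliers one at a time shows that (ii) implies (iii).

Now suppose that $c_j+c_{j+1}<0$ for some $j$. We construct an example in which $r_j$ outweighs all the other errors. It is modelled on the nearly Scarf ideals of Peeva and Velasco \cite{PV}.

Take an integer $n>j$, and let $\Delta$ be the family of sets $U\subseteq\{0,1,\dots,n\}$ with $|U\setminus\{0\}|\le j$. As a simplicial complex, $\Delta$ is a cone with apex $0$. The suppliers are the members of $\Delta$, including the empty set, and all have the same probability $p=1-q$. For $U\subseteq\{0,\dots,n\}$ put
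\[
Y_U=\{h\in\Delta:U\not\subseteq h\}.
\]
These sets have three properties.
\begin{itemize}
\item $Y_U$ is the union of the non-empty sets $Y_{\{v\}}$ with $v\in U$.
\item $Y_U=H$ exactly when $U\notin\Delta$.
\item If $U\in\Delta$, then $Y_{\{v\}}\subseteq Y_U$ only for $v\in U$. Indeed, for $v\notin U$ the supplier $U$ lies in $Y_{\{v\}}\setminus Y_U$.
\end{itemize}
Let $A$ consist of the sets that contain some $Y_{\{v\}}$, and let $B$ consist of all non-empty sets.

Fix $Y\in A$, and let $I=\{v:Y_{\{v\}}\subseteq Y\}$. The complex $\Lambda(Y)$ is the union of the simplices on $Y\setminus Y_{\{v\}}$, for $v\in I$. The nerve of this cover is $\{U\subseteq I:Y_U\ne Y\}$. If $Y\ne Y_I$, the nerve is a full simplex. If $Y=H$, it is $\Delta$. In both cases all the $d_i$ vanish.

In the remaining case $Y=Y_I$ with $\emptyset\ne I\in\Delta$, and the nerve is the boundary of the simplex on $I$. Then $d_i(\Lambda(Y))=1$ for $i=|I|-1$, and the other $d_i$ vanish. By (\ref{shift}) and Lemma \ref{or}, the errors for the target in (iii) therefore satisfy
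\[
r_i+r_{i+1}=q^{|H|}\sum_{I\in\Delta,\ |I|=i+1}p^{|Y_I|}.
\]

Put $s_i=\binom ni$ for $i\le j$, and $s_i=0$ for $i>j$. The last sum has $s_i+s_{i+1}$ terms. Thus $r_i=0$ for $i>j$, and downward induction on $i$ gives $q^{-|H|}r_i\to s_i$ as $p\to1$. So the gain (\ref{gain}), divided by $q^{|H|}$, tends to
\[
\sum_{i=0}^j(c_i+c_{i+1})\binom ni .
\]
This is negative for large $n$. Hence (iii) fails for such $n$ and for $p$ close to $1$.
\end{proof}

\section{Remarks}

\subsection{Products of many functions}

For the target of Example 2 and any contract, $\beta_0(\bP)$ depends only on which baskets are non-empty. It is the expectation of a product of decreasing indicator functions under the all-or-nothing shipments of \cite{DSW}. Exchange the roles of arrival and loss, and write non-negative increasing functions as non-negative combinations of indicators. The case $j=0$ of Theorem \ref{main} then gives the monotonicity result of \cite{DSW} for production with many inputs.

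\subsection{Bonferroni bounds}

Let $A$ be increasing, with $\emptyset\notin A$. Proposition \ref{two} and Lemma \ref{or} show that the partial sums of
\[
\mu(A)=\sum_{j\ge0}(-1)^j\sum_{Y\in A}d_j(\Lambda(Y))\prod_{h\in Y}p_h
\]
are alternately upper and lower bounds. These are the bounds obtained from minimal free resolutions in \cite{SW}. When $A$ consists of all non-empty sets, they are the Bonferroni inequalities for independent events.

\subsection{The link with commutative algebra}\label{algebra}

An increasing target defines a squarefree monomial ideal in variables indexed by $H\times K$. Form its Koszul complex with respect to a basis of the differences of the variables within each basket. The homology of this complex, in the multidegree given by the numbers of eggs, is the homology of $X$. Taking expectations amounts to evaluating normalized Hilbert series at $(p_h)$.

In this language the errors $r_j$ with $j\ge1$ are partial Euler characteristics. Their non-negativity, and the vanishing criterion in Theorem \ref{decay}, correspond to the results of \cite[Chapter IV, Appendix II]{Serre}; see also \cite{Lichtenbaum}. This correspondence suggested the hierarchy. We know of no earlier identification of Harris and BK with its first cases. Theorem \ref{key} allows arbitrary menu laws, and so goes beyond this setting. The completeness statement has an analogue for Betti sequences over regular local rings \cite{BEKS}.

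\subsection{Limits of the results}

As with the Bonferroni inequalities, a later bound need not be closer than an earlier one. Theorem \ref{decay} gives rapid convergence when $a_1+\dots+a_m$ is small, but in general the intermediate Betti numbers can be very large.

The second egg cannot be dropped from the converse of BK. If both ventures need the same single supplier, then without it $X$ would always be empty.

We do not obtain Reimer's extension of BK to arbitrary events \cite{Reimer}. Nor do we settle Sahi's conjecture \cite{Sahi}, which proposes a different hierarchy above the Harris inequality, indexed by the number of functions.

\end{document}
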